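# MINIMAX RISK OF DENSITY DECONVOLUTION FOR AN ARBITRARY ERROR DISTRIBUTION, UP TO LOGARITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the density $f$ of $X_j$ from $Y_j=X_j+Z_j$, $j=1,\dots,n$, when the distribution $g$ of the errors $Z_j$ is known. Nothing is assumed about the tails of $g$, or about the zeros or the decay of its Fourier transform $g^{\rm ft}$. For Sobolev balls of densities on $\mathbb R^d$, we prove that the minimax mean integrated squared error $R_n$ satisfies
$$c\,\omega_n^2\le R_n\le C\,\omega_n^2\ln^3(2+1/\omega_n).$$
Here $\omega_n$ is the largest $L^2$ separation of $M\ge2$ densities of the class whose convolutions with $g$ lie in a Kullback–Leibler ball of radius $(\ln M)/n$. Thus Fano's method is sharp up to logarithms for every error distribution. We then show that the order of magnitude of $|g^{\rm ft}|$ does not determine the risk. On the line, let $g_0$ be any error density whose Fourier transform vanishes on no interval. We construct a heavy-tailed density $g$ with $|g^{\rm ft}-g_0^{\rm ft}|\le\varepsilon|g_0^{\rm ft}|$ for which $R_n$ exceeds the error-free rate by at most a prescribed, arbitrarily slowly growing factor.

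AMS 2020 subject classifications: 62G07, 62C20, 42A38.

Key words: Deconvolution, minimax risk, Fano's inequality, low level sets, Fourier transform.

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. random vectors in $\mathbb R^d$ with an unknown density $f$. We observe
$$Y_j=X_j+Z_j,\qquad j=1,\dots,n, \tag{1}$$
where the errors $Z_j$ are i.i.d., independent of the $X_j$, and have a known distribution $g$. We identify $g$ with its density when it has one. The observations have density $f*g$. Write
$$f^{\rm ft}(t)=\int f(x)e^{it\cdot x}dx,\qquad NZ_g=\{t:g^{\rm ft}(t)\neq0\},$$
and let $\|\cdot\|$ be the norm of $L^2(\mathbb R^d)$. The minimax risk over a class $\mathcal F$ is
$$R_n=R_n(\mathcal F,g)=\inf_{f_n}\sup_{f\in\mathcal F}\mathbb E\|f_n-f\|^2 .$$

The classical theory, begun by Carroll and Hall [3] and Fan [6], assumes that $g^{\rm ft}$ has no zeros and decays regularly; see [14]. Devroye [4] proved consistency when the zeros form a null set. Meister [13] proved consistency in a weighted norm when $NZ_g$ is dense.

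Hall and Meister [9] obtained rates when $|g^{\rm ft}(t)|$ behaves like $|\sin\lambda t|^\mu|t|^{-\nu}$. Belomestny and Goldenshluger [1] allowed the zeros to lie in finitely many arithmetic progressions, and found moment conditions on $f$ under which they do not affect the rate. Goldenshluger and Kim [8] determined pointwise rates for convolutions of uniform distributions, and pointed to global losses as needing further study. These results all require a special structure of the zeros.

Trong, Phuong, Tuyen and Thanh [17] asked for rates without such a structure. They bounded the risk of Tikhonov's regularization by means of the Lebesgue measure of the low level sets $\{t:|g^{\rm ft}(t)|<\rho,\ |t|<R\}$. For errors with superexponential tails, Cartan's theorem then gave them a logarithmic rate. Their lower bound concerns their own estimator and a worst-case error. Two questions remain: what determines $R_n$ for a given, arbitrary $g$, and can the answer be read from the size of $|g^{\rm ft}|$?

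General minimax theory does not answer the first question. The entropy characterizations of Le Cam [12], Birgé [2], Yang and Barron [19], and Shrotriya and Neykov [16] need a loss comparable to the information distance between the observed laws. They apply to $f*g$, but not to $f$. Donoho and Liu [5] allow indirect observations and convex classes, but estimate a single linear functional.

We answer the first question up to logarithms. For $f,f_0\in\mathcal F$, put
$$D(f,f_0)=\int (f*g)\ln\frac{f*g}{f_0*g}.$$
The *packing modulus* $\omega_n$ is the supremum of all $\varepsilon\ge0$ for which there exist $M\ge2$ and $f_0,f_1,\dots,f_M\in\mathcal F$ with
$$\|f_i-f_j\|\ge\varepsilon\quad(1\le i<j\le M),\qquad D(f_i,f_0)\le\frac{\ln M}{n}\quad(1\le i\le M). \tag{2}$$
Fano's inequality gives $R_n\ge c\,\omega_n^2$. Our main result is the converse
$$R_n\le C\omega_n^2\ln^3(2+1/\omega_n).$$
It holds for every $g$, over Sobolev balls in every dimension and over the class used in [17]. Over any convex subclass it holds with the error-free rate added. The logarithm is that of the modulus itself, so the result remains informative when the rate is logarithmic in $n$. To our knowledge, this converse is new.

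The second question has a negative answer, already for $d=1$. If $NZ_{g_0}$ is dense, we can change $g_0^{\rm ft}$ by a relative amount at most $\varepsilon$ at every point and nearly recover the error-free rate. This applies to the Gaussian density, and also to densities whose Fourier transform vanishes outside a set of small Lebesgue measure.

These results have limits. The modulus is a variational quantity, the estimator that attains it comes from a minimax theorem, and we do not know whether the logarithm can be removed. The errors in the second result have very heavy tails, and we claim no moment bound for them.

Section 2 derives a general upper bound from the packing modulus. Section 3 contains the two main results and the lower bound. Section 4 proves Lemma 3.4, on which the second result rests.

## 2 The packing modulus

In this section $g$ is arbitrary and $\mathcal F$ is a nonempty convex class of densities, bounded in $L^2(\mathbb R^d)$.

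**Lemma 2.1** *The following statements hold.*

*(a) If $n\le n'$, then $\omega_{n'}\le\omega_n\le(n'/n)\,\omega_{n'}$.*

*(b) If $f,f_0\in\mathcal F$ and $D(f,f_0)<\infty$, then $\|f-f_0\|\le\omega_n\big(1+nD(f,f_0)/\ln2\big)$.*

*(c) If $\varepsilon>\omega_n$, $f_0\in\mathcal F$ and $\ell\ge1$, then every $\varepsilon$-separated subset of $\{f\in\mathcal F:D(f,f_0)\le\ell/n\}$ has fewer than $e^\ell$ elements.*

**Proof.** For $0\le\lambda\le1$, convexity gives
$$D\big((1-\lambda)f_0+\lambda f,f_0\big)\le\lambda D(f,f_0). \tag{3}$$
The first inequality in (a) is immediate. For the second, apply (3) with $\lambda=n/n'$ to a family satisfying (2). For (b), take $M=2$, $f_1=f_0$ and $f_2=(1-\lambda)f_0+\lambda f$, where $1/\lambda=1+nD(f,f_0)/\ln2$. In (c), a separated subset with $M\ge e^\ell$ elements would satisfy (2). ■

The idea of the upper bound is to give the statistician extra information, and then to withdraw it half at a time.

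Let $f$ be drawn from a finitely supported prior on $\mathcal F$. Given $f$, let $Y_1,Y_2,\dots$ follow (1). Write $Y^m=(Y_1,\dots,Y_m)$, and let $H$ and $I$ denote entropy and mutual information in natural units. An *$(m,k,\rho)$-hint* is a random positive integer $A$ such that

- given $f$, the pair $(A,Y^m)$ is independent of $(Y_j)_{j>m}$;
- $H(A\mid Y^m)\le k$;
- $\mathbb E\,\|f-\mathbb E[f\mid A,Y^m]\|^2\le\rho$.

Such a hint is also an $(m',k,\rho)$-hint for every $m'\ge m$. The use of the chain rule in the next proof follows Yang and Barron [19].

**Lemma 2.2** *Suppose that a prior admits an $(m,k,\rho)$-hint. Let $n\ge1$ and $\varepsilon>\omega_n$.*

*(a) The prior admits an $(m+4n,\ k/2+2,\ \rho+\varepsilon^2)$-hint.*

*(b) If $k\le5$, there is an $\mathcal F$-valued estimator $\bar f$, based on $Y^{m+4n}$ alone, with $\mathbb E\|\bar f-f\|\le\sqrt\rho+3\varepsilon$.*

**Proof.** Let $A$ be the hint. By the chain rule,
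$$\sum_{i=m}^{m+4n-1}I(A;Y_{i+1}\mid Y^i)=H(A\mid Y^m)-H(A\mid Y^{m+4n})\le k .$$
Fix an index $i$ whose term is at most $k/(4n)$. For each $a$ with $\mathbb P(A=a\mid Y^i)>0$, put
$$\bar f=\mathbb E[f\mid Y^i],\qquad \bar f_a=\mathbb E[f\mid A=a,Y^i],\qquad \kappa_a=D(\bar f_a,\bar f).$$
These are functions of $Y^i$. By convexity, $\bar f$ and $\bar f_a$ belong to $\mathcal F$. Also $\kappa_a<\infty$, because $\bar f\ge\mathbb P(A=a\mid Y^i)\bar f_a$.

The conditional density of $Y_{i+1}$ is $\bar f*g$ given $Y^i$, and it is $\bar f_A*g$ given $(A,Y^i)$. Hence
$$\mathbb E\,\kappa_A=I(A;Y_{i+1}\mid Y^i)\le\frac{k}{4n},\qquad \mathbb E\|f-\bar f_A\|^2\le\rho. \tag{4}$$
If $k\le5$, Lemma 2.1(b) gives $\mathbb E\|\bar f_A-\bar f\|\le\omega_n(1+5/(4\ln2))\le3\varepsilon$. This proves (b).

For (a), define the level of $a$ to be $\ell_a=\max\{1,\lceil n\kappa_a\rceil\}$. Go through the values of $a$ in increasing order. Retain $a$ if $\|\bar f_a-\bar f_b\|\ge\varepsilon$ for every previously retained $b$ of the same level. This procedure depends measurably on $Y^i$ and on nothing else. By Lemma 2.1(c), fewer than $e^\ell$ values of level $\ell$ are retained.

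Let $A'$ be the first retained value of level $\ell_A$ such that $\|\bar f_{A'}-\bar f_A\|<\varepsilon$. It exists by construction. It is a function of $(A,Y^i)$, so it has the required conditional independence.

Comparison with the probabilities $2^{-\ell}$, $\ell\ge1$, gives $H(\ell_A)\le(\ln2)\,\mathbb E\ell_A$. By (4), $\mathbb E\ell_A\le1+k/4$. Therefore
$$H(A'\mid Y^i)\le H(\ell_A)+H(A'\mid\ell_A,Y^i)\le(1+\ln2)\,\mathbb E\ell_A\le2+k/2 .$$
Finally, $\bar f_A-\bar f_{A'}$ is a function of $(A,Y^i)$, so it is orthogonal in mean square to $f-\bar f_A$. Thus
$$\mathbb E\|f-\bar f_{A'}\|^2=\mathbb E\|f-\bar f_A\|^2+\mathbb E\|\bar f_A-\bar f_{A'}\|^2\le\rho+\varepsilon^2 .$$
Since $\bar f_{A'}$ is a function of $(A',Y^i)$, the same bound holds with $\mathbb E[f\mid A',Y^i]$ in its place. This proves (a). ■

**Theorem 2.3** *Let $n_0,n,J$ be positive integers and let $\rho>0$. Suppose that every finitely supported prior on $\mathcal F$ admits an $(n_0,2^J,\rho)$-hint. Then*
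$$R_N\le4000\,(\rho+J\omega_n^2)\qquad\text{for all }N\ge5\big(n_0+4n(J+1)\big).$$

**Proof.** Fix $\varepsilon>\omega_n$, and put $N_1=n_0+4n(J+1)$ and $r=\sqrt{\rho+J\varepsilon^2}+3\varepsilon$. After $J$ applications of Lemma 2.2(a), the entropy bound is at most $5$. By Lemma 2.2(b), every finitely supported prior has an estimator based on $Y^{N_1}$ with $\mathbb E\|\bar f-f\|\le r$.

Consider the estimators with values in a fixed closed ball of $L^2(\mathbb R^d)$ containing $\mathcal F$. They form a convex, weakly compact subset of $L^2(\gamma;L^2(\mathbb R^d))$, where $\gamma$ is the standard Gaussian measure on $\mathbb R^{dN_1}$. For each $f$, the law of $Y^{N_1}$ is absolutely continuous. So the map $\hat f\mapsto\mathbb E_f\|\hat f-f\|$ is convex and norm continuous on this set, hence weakly lower semicontinuous. Ky Fan's minimax theorem [7] gives a single estimator with
$$\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|\le r .$$

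To pass to the squared loss, we use the median device of Nemirovski and Yudin [15]. Compute this estimator on five disjoint samples. For each of the five estimates, take the smallest ball centered at it that contains three of them. Select the estimate whose ball is smallest.

Let $\xi$ be the third smallest of the five errors. The three best estimates are within $2\xi$ of each other, so the selected ball has radius at most $2\xi$. It contains one of the three best estimates, so the selected estimate has error at most $3\xi$. Markov's inequality gives $\mathbb P(\xi>t)\le10(r/t)^3$, whence $\mathbb E\xi^2\le21r^2$. Thus $R_N\le189r^2\le4000(\rho+J\varepsilon^2)$. Let $\varepsilon\downarrow\omega_n$. ■

This section used only that the density of $Y_j$ depends affinely on $f$. Theorem 2.3 therefore holds for other mixture models as well.

## 3 Approximation results

Let $\beta,Q>0$. From now on, $\mathcal F$ is a nonempty class of densities satisfying
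$$\int_{|t|>T}|f^{\rm ft}(t)|^2dt\le QT^{-2\beta}\qquad(f\in\mathcal F,\ T\ge1). \tag{5}$$
Such a class is bounded in $L^2$, since $|f^{\rm ft}|\le1$. No condition is placed on the tails of $f$. Two convex examples are the Sobolev ball
$$\mathcal S_{\beta,Q}=\Big\{f\text{ a density on }\mathbb R^d:\int(1+|t|^2)^\beta|f^{\rm ft}(t)|^2dt\le Q\Big\}$$
and the class of [17],
$$\mathcal F_{q,K}=\big\{f\text{ a density on }\mathbb R:\ |f^{\rm ft}(t)|^2\le K(1+t^2)^{-q}\big\},\qquad q>\tfrac12,\quad K\ge1,$$
for which $\beta=q-\frac12$. Our main result is the following.

**Theorem 3.1** *Let $\mathcal F$ be convex and satisfy (5), and let $g$ be any probability distribution on $\mathbb R^d$. Choose $R\ge1$ with $\mathbb P(|Z_1|\le R)\ge\frac12$. Then, for all $n\ge1$,*
$$R_n\le C\Big(\omega_n^2\ln^3(2+1/\omega_n)+n^{-2\beta/(2\beta+d)}\Big),$$
*where $C$ depends only on $d,\beta,Q,R$. The first term is read as $0$ if $\omega_n=0$.*

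**Proof.** The initial hint reveals the first $n_0$ errors approximately. Put $T=n_0^{1/(2\beta+d)}$ and $p=\mathbb P(|Z_1|\le R)$. For each $j\le n_0$, the hint records whether $|Z_j|\le R$. If so, it also records a point $Z_j'$ of a fixed finite grid with $|Z_j-Z_j'|\le1/(T\sqrt{n_0})$. Its entropy is at most $C_1n_0\ln(2n_0)$.

From the hint and $Y^{n_0}$, form the estimator whose Fourier transform is
$$\mathbf 1_{\{|t|\le T\}}\ \frac1{pn_0}\sum_{j\le n_0}\mathbf 1_{\{|Z_j|\le R\}}\,e^{it\cdot(Y_j-Z_j')}.$$
With $Z_j$ in place of $Z'_j$, the normalized sum has mean $f^{\rm ft}(t)$ and variance at most $2/n_0$, given $f$. Rounding changes it by at most $2/\sqrt{n_0}$ when $|t|\le T$. By Parseval's identity and (5), the hint has mean squared error at most
$$C(T^d/n_0+T^{-2\beta})\le Cn_0^{-2\beta/(2\beta+d)}.$$

Now put
$$s=\omega_n+n^{-\beta/(2\beta+d)},\qquad n_0=\big\lceil s^{-(2\beta+d)/\beta}/20\big\rceil\le n/20+1 .$$
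Let $J$ be the least positive integer with $2^J\ge C_1n_0\ln(2n_0)$. Then $J\le C\ln(2+1/s)\le C\ln(n+2)$, and every prior admits an $(n_0,2^J,Cs^2)$-hint.

Put $n'=\lfloor n/(40(J+1))\rfloor$. For $n$ larger than a constant, we have $n'\ge1$ and $5(n_0+4n'(J+1))\le n$. Lemma 2.1(a) gives $\omega_{n'}\le80(J+1)\omega_n$. By Theorem 2.3,
$$R_n\le C(s^2+J^3\omega_n^2).$$
Since $s\ge\omega_n$, this is the required bound. The remaining values of $n$ are covered by enlarging $C$. ■

The lower bound is the usual application of Fano's inequality; see [18, Chapter 2].

**Theorem 3.2** *If $\mathcal F$ is convex, then $R_n\ge2^{-12}\omega_n^2$ for every $g$ and every $n$.*

**Proof.** Take a family satisfying (2), and apply (3) with $\lambda=1/16$. The new densities are $\varepsilon/16$-separated. The divergences of their sample laws from that of $f_0$ are at most $(\ln M)/16$.

If $M\ge4$, Fano's inequality shows that every test between them has average error probability at least $1-\frac1{16}-\frac{\ln2}{\ln M}>\frac14$. If $M\le3$, Pinsker's inequality shows that two of the sample laws are within total variation distance $2\sqrt{(\ln3)/32}<\frac12$. A test between these two again has average error probability greater than $\frac14$. Hence $R_n\ge\frac14(\varepsilon/32)^2$. ■

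**Corollary 3.3** *Let $\mathcal F=\mathcal S_{\beta,Q}$ or $\mathcal F=\mathcal F_{q,K}$. For every error distribution $g$ there is a constant $C$, depending only on $\mathcal F$ and the radius $R$ of Theorem 3.1, such that*
$$2^{-12}\omega_n^2\le R_n\le C\,\omega_n^2\ln^3(2+1/\omega_n)\qquad(n\ge1).$$

**Proof.** It suffices to show that $\omega_n\ge cn^{-\beta/(2\beta+d)}$, with $c$ independent of $g$.

Let $f_0$ be a product of $d$ Cauchy densities with a large fixed scale. Let $\varphi\ne0$ be a real Schwartz function with $\varphi^{\rm ft}$ supported in $[-1,1]^d$. For a large integer $T$ and signs $\sigma_k$, $k\in\{T,\dots,2T-1\}^d$, put
$$f_\sigma=f_0+\alpha\varphi P_\sigma,\qquad P_\sigma(x)=\sum_k\sigma_k\cos(3k\cdot x),\qquad\alpha=c_1T^{-\beta-d/2}.$$
The functions $\varphi(x)\cos(3k\cdot x)$ have disjoint spectra, at a distance of order $T$ from the origin. So $\int f_\sigma=1$, and $f_\sigma^{\rm ft}$ satisfies the constraint defining $\mathcal F$ when $c_1$ is small.

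By the Salem–Zygmund inequality [10], at least half of the sign vectors satisfy $\|P_\sigma\|_\infty\le C\sqrt{T^d\ln T}$. For these, $f_\sigma\ge0$ when $T$ is large, because $|\varphi|\le Cf_0$. A Hamming ball of radius $T^d/4$ contains at most a fraction $e^{-T^d/8}$ of all sign vectors. We can therefore select $M\ge\frac12e^{T^d/8}$ of these densities with mutual distances at least $cT^{-\beta}$.

Convolution does not increase divergence, so
$$D(f_\sigma,f_0)\le\alpha^2\int\varphi^2P_\sigma^2/f_0\le CT^{-2\beta}.$$
Here we used that $P_\sigma$ is periodic and that $\varphi^2/f_0$ decreases rapidly. Thus (2) holds with $T=\lceil C'n^{1/(2\beta+d)}\rceil$ and $C'$ large. ■

In particular, for these classes $R_n\to0$ if and only if $\omega_n\to0$, and in that case $\ln R_n/\ln\omega_n^2\to1$.

We turn to the low level sets, and take $d=1$ from here on. Call a function $\varphi:\mathbb R\to L^2(\mathbb R)$ *$N$-admissible* if it is $N$-Lipschitz, satisfies $\|\varphi(x)\|\le1$, and vanishes outside a union of at most $N^2$ unit intervals. These intervals may lie anywhere.

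**Lemma 3.4** *Let $g_0$ be a density on $\mathbb R$ with $NZ_{g_0}$ dense. Let $0<\varepsilon<1$ and $a_n\to\infty$. There is a density $g$ with*
$$|g^{\rm ft}(t)-g_0^{\rm ft}(t)|\le\varepsilon|g_0^{\rm ft}(t)|\qquad(t\in\mathbb R) \tag{6}$$
*and the following property. For all large $n$ and every $n$-admissible $\varphi$, there is a Borel function $\psi:\mathbb R\to L^2(\mathbb R)$ such that*
$$\sup_y\|\psi(y)\|^2\le a_n,\qquad\sup_x\Big\|\int\psi(x+z)g(z)\,dz-\varphi(x)\Big\|\le\frac1n .$$

The proof is given in Section 4. The lemma yields our second result.

**Theorem 3.5** *Let $g_0$ be a density on $\mathbb R$ with $NZ_{g_0}$ dense. Let $0<\varepsilon<1$ and $a_n\to\infty$. There is a density $g$ satisfying (6) such that, for all $\beta,Q>0$ and every class $\mathcal F$ satisfying (5),*
$$R_n(\mathcal F,g)=O\big(a_n\,n^{-2\beta/(2\beta+1)}\big).$$

**Proof.** We may assume that $a_n\ge1$ is nondecreasing. Take $g$ from Lemma 3.4, and choose $R$ with $\mathbb P(|Z_1|\le R)\ge\frac12$. It suffices to use $2n$ observations.

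Let $S$ be the union of the intervals $[k,k+1]$, $k\in\mathbb Z$, that meet $[Y_j-R,Y_j+R]$ for some $j\le n$. Put $\chi(x)=\max\{0,1-\operatorname{dist}(x,S)\}$. Let $T=n^{1/(2\beta+1)}$, and define $K_T$ by $K_T^{\rm ft}=\mathbf 1_{[-T,T]}$, so that $\|K_T\|^2=T/\pi$. The function
$$\varphi(x)=\chi(x)\,K_T(\cdot-x)/\|K_T\|$$
is $(T+1)$-Lipschitz and is supported in $O(n)$ unit intervals. It is therefore $n$-admissible for large $n$.

Choose $\psi$ by Lemma 3.4. This choice is measurable, since $S$ takes countably many values. Define
$$f_n=\frac{\|K_T\|}{n}\sum_{j=n+1}^{2n}\psi(Y_j).$$
Given $Y^n$, the integrated variance of $f_n$ is at most $a_nT/n$, and its mean is within $\sqrt T/n$ of $K_T*(\chi f)$.

It remains to control $v=(1-\chi)f\ge0$. Let $v_k$ and $p_k$ be the integrals of $v$ and $f$ over $[k,k+1]$. Then
$$\int_{-T}^T|v^{\rm ft}|^2\le e\int e^{-|t|/T}|v^{\rm ft}(t)|^2dt=e\iint\frac{2T\,v(x)v(x')}{1+T^2(x-x')^2}\,dx\,dx'\le CT\sum_kv_k^2 .$$
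We have $v_k\le p_k$. Moreover, $v_k=0$ as soon as $X_j\in[k,k+1]$ and $|Z_j|\le R$ for some $j\le n$. Hence
$$\mathbb E\sum_kv_k^2\le\sum_kp_k^2e^{-np_k/2}\le\frac1n .$$
Together with (5), this gives $\mathbb E\|f_n-f\|^2\le C(a_nT/n+T^{-2\beta})$. ■

By (6), $g^{\rm ft}$ and $g_0^{\rm ft}$ have the same zeros. Their low level sets are nested once the level is changed by a factor $1\pm\varepsilon$. For Gaussian $g_0$, the risk over a Sobolev ball is of order $(\ln n)^{-\beta}$ (see [14]), whereas $g$ nearly allows the error-free rate. So no formula that depends on $|g^{\rm ft}|$ only up to constant factors can describe $R_n$ for all errors. In particular, classical lower bounds such as those of [6] need some condition beyond the size of $|g^{\rm ft}|$.

**Corollary 3.6** *Let $\mathcal Z\subset\mathbb R\setminus\{0\}$ be closed in $\mathbb R$, symmetric and nowhere dense, and let $a_n\to\infty$. There is an error density whose Fourier transform vanishes exactly on $\mathcal Z$ and for which the risk bound of Theorem 3.5 holds.*

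**Proof.** Write $\mathbb R\setminus\mathcal Z$ as a countable union of intervals $(t_k-r_k,t_k+r_k)$, with $(-r_k,r_k)$ disjoint from $\mathcal Z$. Let $\Phi_k$ be the Fejér density with Fourier transform $(1-|t|/r_k)_+$. Let $g_0$ be the density proportional to $\sum_k2^{-k}\Phi_k(x)(1+\cos t_kx)$. Its Fourier transform is a sum of nonnegative triangle functions and vanishes exactly on $\mathcal Z$. Apply Theorem 3.5. ■

The complement of $\mathcal Z$ may have arbitrarily small Lebesgue measure. The Tikhonov estimator of [17] has Fourier transform zero on $\mathcal Z$, so its risk is at least $(2\pi)^{-1}\int_{\mathcal Z}|f^{\rm ft}|^2$ for every $n$.

## 4 Proof of Lemma 3.4

We add to $g_0$ a small mixture of components, each concentrated near a well separated set of points. We first construct one component.

**Lemma 4.1** *Let $NZ_{g_0}$ be dense, $0<\eta<1$ and $\Delta\ge1$. There are a density $W$, a number $b\ge2\Delta$ and a compact set $F\subset[b,1.1b]$ such that*

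*(a) $|W^{\rm ft}|\le2|g_0^{\rm ft}|$ on $\mathbb R$;*

*(b) $\int_FW\ge1-\eta$;*

*(c) any $z,z'\in F$ satisfy $|z-z'|\le\eta$ or $|z-z'|\ge\Delta$.*

**Proof.** Take a Fejér density $\kappa$ with mass at least $1-\eta/2$ on $[-\eta/2,\eta/2]$. Let $[-T,T]$ contain the support of $\kappa^{\rm ft}$. Put $\theta_0=\pi/(\Delta+1)$, and choose an integer $k_0>T/\theta_0$.

The set of $\theta\in(\theta_0,2\theta_0)$ with $g_0^{\rm ft}(k\theta)\ne0$ for $1\le|k|\le k_0$ is open and dense in that interval. On some nondegenerate compact subinterval, all these values have modulus at least $c>0$. Choose $M\ge1/c$ points $\theta_1,\dots,\theta_M$ of this subinterval with pairwise irrational ratios.

For small $r\in(0,\theta_0/2)$, the intervals
$$[-r,r]\qquad\text{and}\qquad[k\theta_l-r,k\theta_l+r],\quad1\le|k|\le k_0,\ 1\le l\le M,$$
are pairwise disjoint. We may also assume that $|g_0^{\rm ft}|\ge\frac12$ on the first interval and $|g_0^{\rm ft}|\ge c/2$ on the others.

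The periodic function $\sum_{k\in\mathbb Z}(1-|t-k\theta_l|/r)_+$ has nonnegative Fourier coefficients and equals $1$ at $0$. It is therefore the Fourier transform of a probability measure $\lambda_l$ on $(2\pi/\theta_l)\mathbb Z$. The spacing of this lattice exceeds $\Delta+1$. Choose a finite subset $Q_l$ of the lattice with $\lambda_l(Q_l)\ge1-\eta/2$.

Choose shifts $x_l$ such that the sets $x_l+Q_l$ are at mutual distances at least $\Delta+1$. Put
$$W=\kappa*\frac1M\sum_{l=1}^M\delta_{x_l}*\lambda_l,\qquad F=\bigcup_l(x_l+Q_l)+[-\eta/2,\eta/2].$$
Properties (b) and (c) follow. Adding a large common number to all $x_l$ gives $F\subset[b,1.1b]$ with $b\ge2\Delta$.

On $[-r,r]$ we have $|W^{\rm ft}|\le1\le2|g_0^{\rm ft}|$. At any other point where $W^{\rm ft}\ne0$, exactly one $\lambda_l^{\rm ft}$ is nonzero. There $|W^{\rm ft}|\le1/M\le c\le2|g_0^{\rm ft}|$. ■

Apply Lemma 4.1 successively for $i=1,2,\dots$, with
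$$\eta_i=2^{-i},\qquad\Delta_i=3\Big(1+\sum_{l<i}b_l\Big).$$
Fix the resulting $W_i$, $b_i$ and $F_i$.

For a finite signed measure $\sigma$ and a bounded Borel function $\varphi:\mathbb R\to L^2(\mathbb R)$, write $\sigma\varphi(x)=\int\varphi(x+z)\,\sigma(dz)$. Then $\sigma(\sigma'\varphi)=(\sigma*\sigma')\varphi$ and $\|\sigma\varphi\|_\infty\le\|\sigma\|_1\|\varphi\|_\infty$, where $\|\sigma\|_1$ is the total variation norm.

**Lemma 4.2** *Let $j,N$ be positive integers and let $\delta>0$. There exist $i_0$ and $p_0>0$ with the following property. Let $W=\sum_{i>i_0}p_iW_i$ be a convex combination with all $p_i\le p_0$. Then, for every $N$-admissible $\varphi$, there is a Borel function $\psi_1$ such that*
$$\|\psi_1\|_\infty\le1,\qquad\|W^{*j}\psi_1-\varphi\|_\infty\le\delta .$$
*Moreover, $\|W\varphi\|_\infty\le\delta$.*

**Proof.** Let $i_0\ge1$ and put $\eta=2^{-i_0}=\sum_{i>i_0}\eta_i$. Let $E$ be the Borel set of all numbers within distance $\eta$ of some sum $\sum_{i\in I}z_i$, where $I$ is a set of $j$ indices greater than $i_0$ and $z_i\in F_i$.

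Generate $Z\sim W^{*j}$ by drawing $j$ independent indices from $(p_i)$, and then one point from each corresponding $W_i$. Call the outcome *regular* if the indices are distinct and each point lies in its set $F_i$. The probability of an irregular outcome is at most $j^2p_0+j\eta$.

*Step 1.* We show that
$$\mathbb P(\text{regular and }Z+s\in E)\le2j^2p_0\qquad\text{whenever }|s|>2\eta. \tag{7}$$
If the event is nonempty, fix one relation
$$\Big|s+\sum_{I}z_i-\sum_{I'}z_i'\Big|\le\eta,\qquad|I|=|I'|=j,$$
with all points in their sets $F_i$. Suppose that a second such relation has index sets $L,L'$ and points $w_i,w_i'$, and that $L$ is disjoint from $I\cup I'$. Subtracting the two relations gives
$$\Big|\sum_Iz_i+\sum_{L'}w_i'-\sum_{I'}z_i'-\sum_Lw_i\Big|\le2\eta\le1. \tag{8}$$

Group the terms of (8) by index. A group has at most two positive terms and at most one negative term, so its sum has modulus at most $2.2b_i$. Since $F_i\subset[b_i,1.1b_i]$, Lemma 4.1(c) leaves two possibilities for a nonempty group. Either its sum has modulus at least $\Delta_i$, or it has exactly one term of each sign and its sum has modulus at most $\eta_i$.

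Suppose that the first possibility occurs, and let $i$ be the largest index at which it does. Then the left side of (8) is at least $\Delta_i-2.2\sum_{l<i}b_l-\eta>1$, a contradiction. So every nonempty group is of the second kind.

As $I\cap L=\emptyset$, it follows that $I\subset I'$. Hence $I=I'$, and $|z_i-z_i'|\le\eta_i$ for $i\in I$. This gives $|s|\le2\eta$, again a contradiction. Thus, on the event in (7), one of the $j$ drawn indices lies in the fixed set $I\cup I'$. This proves (7).

*Step 2.* Put $\Gamma=\{x'\in\eta\mathbb Z:\varphi(x')\ne0\}$, so that $|\Gamma|\le2N^2/\eta$. Define $\psi_1(y)=\varphi(x')$, where $x'$ is the smallest point of $\Gamma$ with $y-x'\in E$. If there is no such point, put $\psi_1(y)=0$.

Fix $x$. By (7), outside an event of probability at most
$$\pi_0=j\eta+j^2p_0+4N^2j^2p_0/\eta,$$
the outcome is regular and every $x'\in\Gamma$ with $x+Z-x'\in E$ satisfies $|x-x'|\le2\eta$. Consider such an outcome.

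If such an $x'$ exists, then $\|\psi_1(x+Z)-\varphi(x)\|\le2N\eta$. Otherwise, let $x''$ be a point of $\eta\mathbb Z$ nearest to $x$. Since $x+Z-x''\in E$, we have $x''\notin\Gamma$. So $\varphi(x'')=0$ and $\|\varphi(x)\|\le N\eta$. Taking expectations, we obtain
$$\|W^{*j}\psi_1-\varphi\|_\infty\le2N\eta+2\pi_0 .$$

A unit interval meets at most one of the sets $F_i$, so its $W$-mass is at most $p_0+\eta$. Hence $\|W\varphi\|_\infty\le N^2(p_0+\eta)$. Choose first $i_0$ large and then $p_0$ small. ■

The next lemma handles the remaining part of the error distribution. It uses two classical facts about a function $G\in L^1(\mathbb R)$; see [11].

- *Spectral radius formula:* $\lim_l\|G^{*l}\|_1^{1/l}=\sup|G^{\rm ft}|$.
- *Wiener's lemma:* if $G^{\rm ft}$ has no zero on a compact set, then $1/G^{\rm ft}$ agrees on that set with the Fourier transform of an integrable function.

**Lemma 4.3** *Let $G\in L^1(\mathbb R)$ be real and let $0<\tau\le1$. There is a constant $C(G,\tau)$ with the following property. For every real $P$ with $\|P\|_1\le\tau/10$, there are finite signed measures $\nu,\rho$ such that $V=G+P$ satisfies*
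$$\rho*V=\delta_0-\nu,\qquad\|\rho\|_1\le C(G,\tau),\qquad\|\nu*V^{*l}\|_1\le C(G,\tau)(\tau/2)^l\quad(l\ge0).$$

**Proof.** For $0<u<v$, choose an even function $\zeta_{u,v}\in C_c^\infty(\mathbb R)$ with values in $[0,1]$ that equals $1$ on $\{|G^{\rm ft}|\ge v\tau\}$ and is supported in $\{|G^{\rm ft}|>u\tau\}$. Define $\nu$, $G_1$ and $G_2$ by
$$\nu^{\rm ft}=1-\zeta_{1/6,\,1/4},\qquad G_1^{\rm ft}=(1-\zeta_{1/4,\,3/10})\,G^{\rm ft},\qquad G_2^{\rm ft}=\zeta_{1/8,\,1/6}/G^{\rm ft}.$$
Both $G_1$ and $G_2$ are integrable, the latter by Wiener's lemma. The spectral radius formula gives
$$\|G_1^{*l}\|_1\le C(\tau/3)^l,\qquad\|G_2^{*l}\|_1\le C(9/\tau)^l,$$
where $C$ depends only on $G$ and $\tau$.

We have $\nu*G^{*l}=\nu*G_1^{*l}$. The binomial theorem therefore gives $\|\nu*V^{*l}\|_1\le C\|\nu\|_1(\tau/3+\tau/10)^l$. Put
$$\rho=(\delta_0-\nu)*\sum_{l\ge0}(-P)^{*l}*G_2^{*(l+1)} .$$
The series converges in norm, with a bound independent of $P$. On the support of $1-\nu^{\rm ft}$, its Fourier transform is $1/V^{\rm ft}$. Hence $\rho*V=\delta_0-\nu$. ■

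**Proof of Lemma 3.4.** Choose weights $\mu_m$, $m\ge1$, proportional to $(10/11)^m$ and with sum $\mu=\varepsilon/3$. Then $\tau_m:=\sum_{l>m}\mu_l=10\mu_m$. We shall choose finite sets of indices $B_1,B_2,\dots$, each lying to the right of the preceding one, and put
$$U_m=\frac1{|B_m|}\sum_{i\in B_m}W_i,\qquad\tilde g=g_0+\sum_m\mu_mU_m,\qquad g=\frac{\tilde g}{1+\mu}.$$
For any such choice, $g$ is a density. Lemma 4.1(a) gives $|g^{\rm ft}-g_0^{\rm ft}|\le3\mu|g_0^{\rm ft}|$, which is (6).

Suppose that $B_1,\dots,B_{m-1}$ have been chosen. Put
$$G^{(m)}=g_0+\sum_{l<m}\mu_lU_l,\qquad C_m=C(G^{(m)},\tau_m),\qquad A_m=2C_m(1+2/\tau_m).$$
Starting from $N_0=0$, choose an integer $N_m>N_{m-1}$ such that $a_n\ge A_m^2$ for all $n\ge N_m$. If $m=1$, take $B_1=\{1\}$. If $m\ge2$, choose $j_m$ and $\delta_m>0$ with
$$C_{m-1}\big(2\delta_m+2^{-j_m}\big)\le1/N_m. \tag{9}$$
Let $i_0,p_0$ be given by Lemma 4.2 for $(j_m,N_m,\delta_m)$. Choose $B_m$ to the right of $i_0$ and of $B_{m-1}$, with $|B_m|\ge\max\{|B_{m-1}|,1/p_0\}$. This completes the construction.

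Now let $N_m\le n\le N_{m+1}$, and let $\varphi$ be $n$-admissible. Then $\varphi$ is also $N_{m+1}$-admissible. Write $\tau=\tau_m$ and $j=j_{m+1}$, and decompose
$$\tilde g=V+\tau W,\qquad V=G^{(m)}+\mu_mU_m,\qquad W=\tau^{-1}\sum_{l>m}\mu_lU_l .$$
Lemma 4.3 applies to $V$ with $P=\mu_mU_m$, and gives $\nu$ and $\rho$. By the choice of $B_{m+1}$, and because the later blocks are no smaller, Lemma 4.2 applies to $W$. It gives $\psi_1$ with accuracy $\delta_{m+1}$. Put
$$\sigma=\nu*\sum_{l=0}^{j-1}\tau^{-l-1}(-V)^{*l}*W^{*(j-1-l)},\qquad\psi=(1+\mu)(\rho\varphi+\sigma\psi_1).$$
Then $\|\sigma\|_1\le2C_m/\tau$, so $\|\psi\|_\infty\le A_m\le\sqrt{a_n}$.

The sum telescopes when it is convolved with $V+\tau W$:
$$\tilde g*\sigma=\nu*\big(W^{*j}-\tau^{-j}(-V)^{*j}\big).$$
Also $\tilde g*\rho=\delta_0-\nu+\tau\rho*W$. Consequently,
$$g\psi-\varphi=\tau\rho(W\varphi)+\nu\big(W^{*j}\psi_1-\varphi\big)-\tau^{-j}\big(\nu*(-V)^{*j}\big)\psi_1 .$$
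By Lemmas 4.2 and 4.3 and by (9), the supremum norm of the right side is at most
$$C_m\big(2\delta_{m+1}+2^{-j}\big)\le\frac1{N_{m+1}}\le\frac1n .$$
This proves the lemma. ■
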